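# Exploration without Resets and the Metric Entropy of the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric-$E^3$ algorithm explores along a single trajectory, without resets or mixing, in a number of steps linear in a covering number of the state space. The later theory of exploration with value functions has no dependence on the state space, but its most general results assume resets. We show how the state space re-enters when resets are taken away.

The agent has $A$ actions and a finite class $F$ of policy–value pairs, one of which is optimal and correct. It must halt with a $T$-step policy that is, in expectation, $\epsilon$-optimal from the halting state. Let $N$ be the covering number of the start states in a metric induced by Bellman errors. If the Bellman eluder dimension is at most $d$ under every restart distribution, then $\mathrm{poly}(d,A,T,1/\epsilon)\log|F|\log(eN)$ steps suffice. The factor $\log N$ is necessary, up to powers of $\log\log N$, even for $d=1$. It disappears if the Bellman *rank* is at most $d$ under every restart distribution. If we know only that the problem is easy under every restart distribution, order $N$ steps can be necessary. Our algorithms are model-free, and their running time is linear in $|F|$.

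## 1 Introduction, Motivation, and Background

Kakade, Kearns and Langford [1] asked for exploration whose cost is set by the complexity of a representation and not by the number of states. They also asked whether this requires a model of the dynamics. Their algorithm, which extends $E^3$ [2], is never reset and needs no mixing. It halts at some state with a policy that is nearly optimal from there. This makes sense even in a world where nothing can be undone. The algorithm needs accurate local models and a planner, and its cost is linear in a covering number. The KWIK framework [3] extends the approach to other model learners.

A general model-free theory has appeared since then. Suppose a class of candidates contains the optimal value function. Exploration is then possible when the Bellman rank is small [4] and, more generally, when the Bellman eluder dimension is small [5]; see also [6, 7, 8]. But these results are episodic. They test a candidate by running one policy many times from the same initial distribution. Even the treatment of adversarial rewards in [8] requires, for such tests, that expected residuals stay fixed over time. To our knowledge, the published results that allow arbitrary start states assume more, such as linear dynamics [9], closure under Bellman backups, or a class containing the true model [10].

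On a single trajectory the test itself breaks down. Running a policy changes the world, so a second run may measure something different from the first. We ask how much of the episodic theory survives. The answer depends on the reason that the episodic problem was easy.

| Property under every restart distribution | Worst-case dependence on $N$ without resets |
|---|---|
| Learnable in few episodes | at least linear (Theorem 4.4) |
| Small Bellman eluder dimension | logarithmic (Theorems 4.1 and 4.2) |
| Small Bellman rank | none (Theorem 4.3) |

The middle row is the main result. For states described by $b$ bits, $\log_2N\le b$. For Lipschitz problems in a Euclidean ball, $\log N$ is essentially the dimension. In these cases an agent with small Bellman eluder dimension needs neither resets nor a model. Some dependence on the state space is nevertheless unavoidable. Thus Bellman rank and Bellman eluder dimension, which give similar episodic guarantees, are exponentially separated without resets.

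Each upper bound rests on one idea. For the first, a state that carries $\log N$ bits cannot be correlated with most of a long list of past experiments. Repeating a *randomly chosen* past experiment is therefore nearly as informative as repeating it after a reset. For the second, low rank makes repetition unnecessary. Each candidate can be described by its own past residuals, and regression on these descriptions transfers evidence between candidates.

Several ingredients are borrowed. Multiplying two residuals is Baird's double sampling [11]. Our regression rule resembles instrumental variables in temporal difference learning [12] and the loss estimator for linear bandits [13]. Rewarding high predicted values, and bounding on-policy errors by cross errors, come from [14, 15]. We also use the Prod update [16], a theorem of Flanders [17], and the log-determinant potential familiar from [18]. Transitions that reveal nothing unless sampled twice appear in lower bounds for offline learning [19].

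## 2 Definitions and Assumptions

The MDP has an arbitrary measurable state space, $A$ actions, and rewards in $[0,1]$. We write $V(\pi,s)$ for the expected average reward of $\pi$ over $T$ steps from $s$, and $V^*(s)$ for its maximum.

The agent divides its one trajectory into *segments* of $T$ steps. Fix a set $S_0$ that contains the initial state and such that any $T$ actions from $S_0$ end in $S_0$. The whole state space always qualifies. A *restart distribution* is a finitely supported distribution on $S_0$. Restart distributions appear only in the assumptions. The agent cannot restart.

A *hypothesis* $f$ consists of a possibly randomized policy $\pi_f=(\pi_{f,h})_{h\le T}$ and predictions $V_{f,h}(s)\in[0,(T-h+1)/T]$ for $h\le T+1$. Put $V_f=V_{f,1}$. The *residual* of $f$ at step $h$ is
$$e_h(f)=V_{f,h}(s_h)-r_h/T-V_{f,h+1}(s_{h+1})\in[-1,1].$$
Call $f$ *valid* if $e_h(f)$ has mean zero for every $h$ and $s_h$ when $a_h$ is drawn from $\pi_f$. In that case $V_f(s)=V(\pi_f,s)$.

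**Realizability Assumption.** The agent is given a finite class $F$, with $|F|\ge2$, that contains a valid hypothesis $f^*$.

We compete with $\pi_{f^*}$. A class of action-value functions containing $Q^*$ yields such an $F$ through its greedy policies and values, and then $\pi_{f^*}$ is optimal.

Following [4], let $\mathcal E_h^\mu(g,f)$ be the mean of $e_h(f)$ when $s_1\sim\mu$, the first $h-1$ actions follow $\pi_g$, and action $h$ follows $\pi_f$. This $F\times F$ matrix is linear in $\mu$. We write $\mathcal E_h^s$ when $\mu$ is a point mass. Validity and telescoping give
$$\mathcal E_h^s(g,f^*)=0,\qquad \sum_h\mathcal E_h^s(g,g)=V_g(s)-V(\pi_g,s).\tag{1}$$

The *eluder dimension at scale* $\theta$ of a matrix $\mathcal E$ is the greatest length of a sequence of pairs $(g_i,f_i)$ such that, for some $u\ge\theta$ and every $i$,
$$|\mathcal E(g_i,f_i)|>u\quad\text{and}\quad\sum_{j<i}\mathcal E(g_j,f_i)^2\le u^2.$$
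For our matrices this is the V-type Bellman eluder dimension of [5], which builds on [20]. Each upper bound uses one of the following assumptions, with a known integer $d\ge1$.

**Eluder Assumption.** For every restart distribution $\mu$ and every $h$, the matrix $\mathcal E_h^\mu$ has eluder dimension at most $d$ at scale $\theta=\epsilon/(4T)$.

**Rank Assumption.** For every restart distribution $\mu$ and every $h$, the matrix $\mathcal E_h^\mu$ has rank at most $d$.

These are the episodic conditions of [5] and [4], imposed on each $\mu$ separately. We do not assume that one factorization serves all $\mu$. For example, the Rank Assumption holds for every $F$ if the transition kernel has rank $d$, although the matrices $\mathcal E_1^s$ need not share any low-dimensional row space.

Finally, define the pseudometric
$$\rho(s,s')=\max_{h,g,f}|\mathcal E_h^s(g,f)-\mathcal E_h^{s'}(g,f)|,$$
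and let $N(\alpha)$ be the size of a smallest $\alpha$-cover of $S_0$ under $\rho$. The agent needs only an upper bound on $N(\alpha)$. It never evaluates $\rho$.

Always $N(\alpha)\le|S_0|$. Suppose instead that the states lie in the unit ball of $\mathbb R^b$. Suppose also that the $V_f$ and the mean rewards are $\kappa$-Lipschitz in the state, and that the $\pi_{f,1}$ and the next-state laws are $\kappa$-Lipschitz in total variation. Comparing the first steps from $s$ and $s'$ gives $\rho(s,s')\le4\kappa\|s-s'\|$. Hence $\ln N(\alpha)\le b\ln(1+8\kappa/\alpha)$, which is polynomial even if $\kappa$ is exponentially large.

### 2.1 An Example

The following *door world* shows what a reset can be worth. Let $m=2^k$, and call the strings in $\{0,1\}^k$ doors. A world is specified by a secret door $\omega$ and a table of bits $B(g,f)$ indexed by pairs of doors. There are two actions, so spelling a string takes $k$ steps.

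Time is divided into *visits* of $2k+2$ steps, and $T=4k+4$. The state holds a set $C$ of closed doors, initially empty, together with the actions and the ticket of the current visit. A visit proceeds as follows.

1. The agent either rests and is paid $3/4$ at once, or enters and spells a door $g$. After resting or reaching a closed door, it idles without pay until the visit ends.
2. At an open door it either cashes or gambles. Cashing pays $1$ if $g=\omega$ and $1/2$ otherwise, and then the agent idles.
3. Gambling closes $g$ forever and displays a ticket $b\in\{0,1\}^m$. Here $b_f=B(g,f)$ for $f\ne\omega$, while $b_\omega$ is a fresh fair coin. The agent then spells a second string. It is paid $b_\omega$ if that string is $\omega$, and nothing otherwise.

Let $S_0$ consist of the $2^m$ states at which a visit begins. For each door $f$, consider the *reference world* with secret $f$ and uniformly random tickets. Hypothesis $f$ is the optimal policy and value function of that world, with ties broken in favor of gambling.

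With resets to the initial state, the agent can gamble at one door several times. The only ticket coordinate that ever changes is $\omega$. Without resets, it sees each row of $B$ at most once, and all tickets look like pure noise.

## 3 Cross-Check

Our algorithm, Cross-Check, gathers data with the importance-weighted experiment of [4]. To *probe* $(g,h)$, follow $\pi_g$ for $h-1$ steps, take a uniformly random action, and finish the segment arbitrarily. For every $f$, record
$$Z(f)=A\,\pi_{f,h}(a_h\mid s_h)\,e_h(f).$$
If the segment starts at $s$, then
$$\mathbb E Z(f)=\mathcal E_h^s(g,f),\qquad |Z(f)|\le A,\qquad \mathbb E Z(f)^2\le A.\tag{2}$$

The algorithm keeps a distribution $p$ on $F$. A hypothesis gains weight for predicting high values and loses weight through penalties assigned by a scoring rule.

**Algorithm Cross-Check**

**Input:** $F$, integers $n$ and $K$, a scale $R$, a scoring rule

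**Output:** A policy $\pi$

1. Let $p$ be uniform. Choose one of the next $nK$ segments uniformly at random.
2. Run a *block* of $n$ segments as the scoring rule directs. Let $s_t$ now denote the state at which segment $t$ of the block starts, and let $X_t(f)$ be the penalty it assigns to $f$.
3. Put $G(f)=\frac1n\sum_tV_f(s_t)-\sum_tX_t(f)$. Multiply $p(f)$ by $\max\{\frac12,\,1+G(f)/(4R)\}$, normalize, and return to Step 2.
4. When the chosen segment is about to begin, HALT, draw $g\sim p$, and output $\pi_g$.

The first scoring rule repeats old experiments. It has a parameter $\gamma$.

**Replay rule.** In segment $t$, toss a fair coin.

- On heads, draw $g_t\sim p$ and a uniform $h_t$, probe $(g_t,h_t)$, and store the result $Z_t$.
- On tails, draw $\tau$ uniformly from $\{1,\dots,n\}$. If $\tau<t$ and segment $\tau$ came up heads, probe $(g_\tau,h_\tau)$ again, call the result $Z_t$, and set
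$$X_t(f)=\frac{8\gamma}{n}Z_\tau(f)Z_t(f).$$
Otherwise act arbitrarily.

In every segment without a repeated probe, $X_t=0$.

The second rule draws a fresh hypothesis every time. Let $\sigma=T\sqrt A$.

**Regression rule.** In segment $t$, draw $g_t\sim p$ and a uniform $h_t$, probe $(g_t,h_t)$, and put $z_t=Z_t/\sqrt A$. Describe each hypothesis by its past residuals $\phi_t(f)=(z_\tau(f))_{\tau<t}$, and let $\Sigma_t=\mathbb E_{f\sim p}\,\phi_t(f)\phi_t(f)^\top$. Set
$$k_t(g,f)=\phi_t(g)^\top(I+\Sigma_t)^{-1}\phi_t(f),\qquad X_t(f)=\frac\sigma n\,k_t(g_t,f)\,z_t(f).$$

Under both rules, the penalty multiplies a new residual by a number fixed before the probe is run. A valid hypothesis therefore has mean penalty zero, whatever the trajectory does. The work lies in showing that the other hypotheses are penalized enough.

## 4 Cross-Check Analysis

Throughout, $\epsilon\in(0,1]$, $s$ is the halting state, and $\pi$ is the output policy. The notation $\tilde O$ hides powers of $\ln(4dAT/\epsilon)$ only.

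**Theorem 4.1** *(Metric Entropy Suffices) Suppose the Realizability and Eluder Assumptions hold. Put $\gamma=(dT\ln(1/\theta))^2/\epsilon$ and $\alpha=\epsilon/(100\gamma A)$, and let $N\ge N(\alpha)$ be known. With suitable parameters, Cross-Check with the Replay rule halts within*
$$\tilde O\!\left(\frac{A^3d^6T^7}{\epsilon^6}\,\ln|F|\,\ln(eN)\right)$$
*steps, and $\mathbb E[V(\pi_{f^*},s)-V(\pi,s)]\le\epsilon$.*

**Theorem 4.2** *(Metric Entropy Is Necessary) In every door world, $F$ contains a valid optimal hypothesis, the Eluder Assumption holds with $d=1$ at every scale, and $\log_2N(\alpha)\le m$ for every $\alpha$. For every agent that halts within $m/2-T$ steps, there is a door world in which $\mathbb E[V^*(s)-V(\pi,s)]\ge1/(8T)$.*

In a door world $A=2$, and $T$ and $\ln|F|$ are $O(\log m)$. With $\epsilon=1/(9T)$, Theorem 4.1 gives $m\cdot\mathrm{polylog}(m)$ steps. The two bounds thus agree up to powers of $\log m$.

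**Theorem 4.3** *(Rank Removes the Dependence) Suppose the Realizability and Rank Assumptions hold. With suitable parameters, Cross-Check with the Regression rule halts within*
$$\tilde O\!\left(\frac{A^2d^3T^8}{\epsilon^4}\,\ln|F|\right)$$
*steps, and $\mathbb E[V(\pi_{f^*},s)-V(\pi,s)]\le\epsilon$.*

**Theorem 4.4** *(No General Reduction) For each $m=2^k$ there is a family of two-action MDPs with $|S_0|=|F|=m$ and $T=6k+2$, in each of which $F$ contains a valid optimal hypothesis, with the following properties.*

1. *From any restart distribution, $2\lceil\log_2(1/\delta)\rceil$ episodes identify an optimal policy with probability at least $1-\delta$.*
2. *Every agent without resets that halts within $m/4-T$ steps has $\mathbb E[V^*(s)-V(\pi,s)]\ge1/(2T)$ on some member of the family.*

When $\pi_{f^*}$ is optimal, running either algorithm at accuracy $\epsilon\delta$ gives an $\epsilon$-optimal policy with probability $1-\delta$, by Markov's inequality.

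For the analysis, let the algorithm complete all $K$ blocks. Within a block we condition on the earlier blocks, so $p$ is fixed and has full support. Inner products and norms of functions on $F$ are those of $L^2(p)$. For a matrix, $\|\mathcal E\|^2=\mathbb E_{g,f\sim p}\,\mathcal E(g,f)^2$ with $g$ and $f$ independent. We write $\mathbb E_t$ for expectation given the history up to and including $s_t$. Define the *overestimate* of a block by
$$\Delta=\frac1n\sum_t\mathbb E_{g\sim p}\big[V_g(s_t)-V(\pi_g,s_t)\big].$$

The first lemma says that it is enough for the average penalty to cover the overestimate.

**Lemma 4.5** *(Weights) Suppose that in every block:*

1. *$\mathbb E_tX_t(f^*)=0$ for all $t$;*
2. *$|\sum_t\mathbb E_tX_t(f)|\le R$ and $\sum_t\mathbb E X_t(f)^2\le\nu$ for all $f$;*
3. *$\mathbb E\big[\Delta-\sum_t\mathbb E_{f\sim p}X_t(f)\big]\le\beta$.*

*Then*
$$\mathbb E[V(\pi_{f^*},s)-V(\pi,s)]\le\beta+\frac{4R\ln|F|}{K}+\frac{2+3\nu}{4R}.$$

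**Proof.** Let $\tilde G=\max\{G,-2R\}$, so that the update multiplies by $1+\tilde G/(4R)$. Start all weights at one. The logarithm of the final total weight is at most $\ln|F|+\sum\mathbb E_p\tilde G/(4R)$, where the sum is over blocks. It is at least the logarithm of the weight of $f^*$. We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and also $\tilde G\ge G$ and $\tilde G^2\le G^2$. Therefore
$$\sum\big[G(f^*)-\mathbb E_pG\big]\le4R\ln|F|+\sum\frac{G(f^*)^2}{4R}+\sum\mathbb E_p[\tilde G-G].$$

In a block, $\xi(f)=\sum_t(X_t(f)-\mathbb E_tX_t(f))$ has second moment at most $\nu$. Hence $\mathbb E G(f^*)^2\le2+2\nu$. Moreover $\tilde G-G\le(\xi-R)_+\le\xi^2/(4R)$. So the right side has expectation at most $4R\ln|F|+K(2+3\nu)/(4R)$.

By condition 1 and validity, $\mathbb E G(f^*)=\mathbb E\frac1n\sum_tV(\pi_{f^*},s_t)$. By condition 3, $\mathbb E\,\mathbb E_pG\le\beta+\mathbb E\frac1n\sum_t\mathbb E_{g\sim p}V(\pi_g,s_t)$. Dividing by $K$ gives the claim, because the halting segment is uniform. ■

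The next lemma is a simple form of the decoupling inequality of [15].

**Lemma 4.6** *(Decoupling) If $\mathcal E$ has entries in $[-1,1]$ and eluder dimension at most $d$ at scale $\theta$, then*
$$\mathbb E_{g\sim p}|\mathcal E(g,g)|\le\theta+d\ln(1/\theta)\,\|\mathcal E\|.$$

**Proof.** Fix $u\ge\theta$, and suppose that $\{g:|\mathcal E(g,g)|>u\}$ has mass $P_u>0$. Draw $g_1,\dots,g_{d+1}$ independently from $p$ conditioned on this set. The pairs $(g_i,g_i)$ cannot form an eluder sequence, so the sum of $\mathcal E(g_j,g_i)^2$ over all pairs $j<i$ exceeds $u^2$. Taking expectations gives $u^2\le\binom{d+1}{2}\|\mathcal E\|^2/P_u^2$. Thus $P_u\le d\|\mathcal E\|/u$. Integrate over $u\in[\theta,1]$. ■

We now show that random repetition substitutes for a reset. The distribution $\mu$ below is known only after the block ends, and it depends on the experiments performed.

**Lemma 4.7** *(Replay) Let $\mu$ be the empirical distribution of $s_1,\dots,s_n$. Under the Replay rule,*
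$$\mathbb E\sum_t\mathbb E_{f\sim p}X_t(f)\ \ge\ \frac\gamma T\,\mathbb E\sum_h\|\mathcal E_h^\mu\|^2-\frac\gamma n-4\gamma A\left(\sqrt{\frac{2\ln N}{n}}+2\alpha\right).$$

**Proof.** Define
$$J(s,s')=\frac1T\sum_h\mathbb E_{g,f\sim p}\big[\mathcal E_h^s(g,f)\,\mathcal E_h^{s'}(g,f)\big].$$
Since $J(s,s)\le1$ and $\mathcal E_h^\mu$ is linear in $\mu$,
$$\frac2{n^2}\sum_t\sum_{\tau<t}J(s_\tau,s_t)\ge\frac1T\sum_h\|\mathcal E_h^\mu\|^2-\frac1n.\tag{3}$$

For $s\in S_0$, put
$$Y_\tau(s)=\mathbf 1\{\text{heads at }\tau\}\,\big\langle Z_\tau,\mathcal E^s_{h_\tau}(g_\tau,\cdot)\big\rangle-\tfrac12J(s_\tau,s).$$
In segment $t$, each stored probe is repeated with probability $1/(2n)$. So (2) gives
$$\mathbb E_t\,\mathbb E_{f\sim p}X_t(f)=\frac{4\gamma}{n^2}\sum_{\tau<t}\Big[\tfrac12J(s_\tau,s_t)+Y_\tau(s_t)\Big].\tag{4}$$

For each *fixed* $s$, (2) also shows that the $Y_\tau(s)$ are martingale differences. Each lies, given the past, in an interval of length $2A$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the maximum of $-\sum_{\tau<t}Y_\tau(s)$ over a smallest $\alpha$-cover has expectation at most $A\sqrt{2n\ln N}$. In addition, $|Y_\tau(s)-Y_\tau(s')|\le2A\rho(s,s')$. Therefore, however $s_t$ depends on the past,
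$$\mathbb E\sum_{\tau<t}Y_\tau(s_t)\ge-A\sqrt{2n\ln N}-2An\alpha.$$
Sum (4) over $t$, take expectations, and apply (3). ■

For the Regression rule we need the structure that the Rank Assumption imposes across start states. The argument is that of Flanders [17]. Put $q=dT$ and $M^s=\sigma^{-1}\sum_h\mathcal E_h^s$.

**Lemma 4.8** *(Two Subspaces) Under the Rank Assumption, there are subspaces $U,W\subseteq\mathbb R^F$ of dimension at most $q$ such that $x^\top M^sy=0$ for all $s\in S_0$ whenever $x\perp U$ and $y\perp W$ in the Euclidean sense.*

**Proof.** Every convex combination of the $M^s$ has rank at most $q$. Choose one, $M_0$, of the largest rank $q_0$. Let $U$ and $W$ be its column and row spaces. For $c>0$, the matrix $M_0+cM^s$ is a multiple of a convex combination, so its rank is at most $q_0$.

Evaluate its bilinear form on a basis of $U$ followed by $x$, and a basis of $W$ followed by $y$. The resulting square matrix has order $q_0+1$, so it is singular. Its determinant is $c\,D_0\,x^\top M^sy+O(c^2)$, where $D_0\ne0$ is the determinant of $M_0$ on the two bases. Divide by $c$ and let $c\to0$. ■

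**Lemma 4.9** *(Regression) Let $D=q\ln(e+n)$. Under the Realizability and Rank Assumptions, the Regression rule meets the conditions of Lemma 4.5 with*
$$R=\sigma\sqrt n/2,\qquad\nu=\sigma^2/8,\qquad\beta=5\sigma D/\sqrt n.$$

**Proof.** Write $M_t=M^{s_t}$. Given the past and $g_t$, the variable $z_t(f)$ has mean $M_t(g_t,f)$ and second moment at most one. Also $|z_t(f)|\le\sqrt A$, and the entries of $M_t$ are at most $1/\sqrt A$ in absolute value.

Define $\Phi_t:\mathbb R^{t-1}\to L^2(p)$ by $\Phi_tc=\sum_{\tau<t}c_\tau z_\tau$, and let $Q_t=(I+\Phi_t\Phi_t^*)^{-1}$. Then $\Sigma_t=\Phi_t^*\Phi_t$, and $k_t$ is the kernel of $I-Q_t$. The singular values of $Q_t\Phi_t=\Phi_t(I+\Sigma_t)^{-1}$ have the form $x/(1+x^2)$, so
$$\|Q_t\Phi_t\|_{\rm op}\le\tfrac12,\qquad\|k_t(\cdot,f)\|\le\tfrac12|\phi_t(f)|.\tag{5}$$

*Conditions 1 and 2.* We have $\mathbb E_tX_t(f)=\frac\sigma n\langle k_t(\cdot,f),M_t(\cdot,f)\rangle$, which vanishes at $f^*$. Since $|\phi_t(f)|\le\sqrt{nA}$, (5) gives the value of $R$. Since $\mathbb E|\phi_t(f)|^2\le t-1$, it also gives $\sum_t\mathbb E X_t(f)^2\le\frac{\sigma^2}{n^2}\sum_t\frac{t-1}4\le\sigma^2/8$.

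*Condition 3.* We have $\mathbb E_{f\sim p}X_t(f)=\frac\sigma n[z_t(g_t)-(Q_tz_t)(g_t)]$. By (1), $\frac\sigma n\sum_t\mathbb E_tz_t(g_t)=\Delta$. It remains to prove that
$$\mathbb E\sum_t(Q_tz_t)(g_t)\le5D\sqrt n.\tag{6}$$

Let $(u_i)$ and $w=(w_j)$ be $L^2(p)$-orthonormal bases of $U$ and $W$. Put
$$y_{t,i}=\mathbb E_{g\sim p}[u_i(g)M_t(g,\cdot)]=\mathbb E_t[u_i(g_t)z_t].$$
The columns of the remainder $M_t(g,f)-\sum_iu_i(g)y_{t,i}(f)$ are orthogonal to $U$ in $L^2(p)$. Apply Lemma 4.8 to the pointwise products $pu'$ and $pw'$, where $u'\perp U$ and $w'\perp W$ in $L^2(p)$. It shows that the remainder annihilates every such $w'$, so its rows lie in $W$. Hence
$$M_t(g,f)=\sum_iu_i(g)y_{t,i}(f)+\sum_jx_{t,j}(g)w_j(f),$$
where each $x_{t,j}$ is orthogonal to $U$ and $\sum_j\|x_{t,j}\|^2\le\|M_t\|^2\le1$. Consequently
$$\mathbb E_t(Q_tz_t)(g_t)=\sum_i\langle Q_tu_i,y_{t,i}\rangle+\sum_j\langle x_{t,j},Q_tw_j\rangle.\tag{7}$$

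*The first sum in (7).* The Sherman–Morrison formula gives
$$\langle u_i,(Q_t-Q_{t+1})u_i\rangle\ge\frac{\langle Q_tu_i,z_t\rangle^2}{1+\|z_t\|^2}.$$
Also $\mathbb E_t[u_i(g_t)^2(1+\|z_t\|^2)]\le2$. By Cauchy–Schwarz,
$$\langle Q_tu_i,y_{t,i}\rangle=\mathbb E_t\big[u_i(g_t)\langle Q_tu_i,z_t\rangle\big]\le\sqrt{2\,\mathbb E_t\langle u_i,(Q_t-Q_{t+1})u_i\rangle}.$$
The differences telescope to at most one. So the first sum contributes at most $q\sqrt{2n}$ to (6).

*The second sum in (7).* We treat $x_t=(x_{t,j})$ and $w$ as vectors of functions, with squared norms summed over $j$. Matrices act on the index $j$ and $Q_t$ acts on each coordinate, so the two actions commute. Put
$$\Omega_t=\mathbb E_{g\sim p}\,x_t(g)x_t(g)^\top,\qquad\Lambda_t=I+\sum_{\tau<t}\Omega_\tau.$$
The matrix $\Lambda_{t+1}$ is determined before $g_t$ is drawn. Since $\operatorname{tr}\Omega_t\le1$, we have $\Lambda_{t+1}\preceq2\Lambda_t$. Concavity of $\ln\det$ then gives
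$$\sum_t\operatorname{tr}(\Lambda_{t+1}^{-1}\Omega_t)\le\ln\det\Lambda_{n+1}\le D,\qquad\sum_t\operatorname{tr}(\Lambda_t^{-1}\Omega_t)\le2D.\tag{8}$$

We next show that $w$ is close to a combination of past residuals. Let $\psi_t=\sum_{\tau<t}x_\tau(g_\tau)z_\tau$. Because $x_\tau$ is orthogonal to $U$, we have $\mathbb E_\tau[x_\tau(g_\tau)z_\tau]=\Omega_\tau w$. Thus $\zeta_t=\psi_t-(\Lambda_t-I)w$ is a martingale, and
$$\Lambda_t^{1/2}w=\Lambda_t^{-1/2}w+\Lambda_t^{-1/2}\psi_t-\Lambda_t^{-1/2}\zeta_t.$$
We bound the three terms in turn. First, $\|\Lambda_t^{-1/2}w\|^2\le q\le D$. Second, by (5), (8) and $\Lambda_t\succeq\Lambda_{\tau+1}$,
$$\mathbb E\|Q_t\Lambda_t^{-1/2}\psi_t\|^2\le\tfrac14\,\mathbb E\sum_{\tau<t}|\Lambda_{\tau+1}^{-1/2}x_\tau(g_\tau)|^2\le D/4.$$
Third, the martingale property gives
$$\mathbb E_t\|\Lambda_{t+1}^{-1/2}\zeta_{t+1}\|^2\le\|\Lambda_t^{-1/2}\zeta_t\|^2+\operatorname{tr}(\Lambda_{t+1}^{-1}\Omega_t),$$
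so $\mathbb E\|\Lambda_t^{-1/2}\zeta_t\|^2\le D$. As $Q_t$ is a contraction, these bounds give $\mathbb E\|Q_t\Lambda_t^{1/2}w\|^2\le(5/2)^2D$.

The second sum in (7) equals $\langle\Lambda_t^{-1/2}x_t,\,Q_t\Lambda_t^{1/2}w\rangle$, and $\|\Lambda_t^{-1/2}x_t\|^2=\operatorname{tr}(\Lambda_t^{-1}\Omega_t)$. By Cauchy–Schwarz and (8), it contributes at most $\sqrt{2D}\cdot\frac52\sqrt{nD}$ to (6). The two contributions total at most $\frac72\sqrt2\,D\sqrt n<5D\sqrt n$. ■

We can now prove the theorems.

**Proof of 4.1.** Take $n=\lceil\alpha^{-2}\ln(eN)\rceil$, $R=4\gamma A$ and $K=\lceil16R\ln|F|/\epsilon\rceil$. By (1) and (2), conditions 1 and 2 of Lemma 4.5 hold with $\nu=64\gamma^2A^2/n\le0.01$.

The empirical distribution $\mu$ of a block is a restart distribution, so Lemma 4.6 applies to each $\mathcal E_h^\mu$. Using (1), Cauchy–Schwarz, and $x\le\epsilon/4+x^2/\epsilon$, we get
$$\Delta\le T\theta+d\ln(1/\theta)\sum_h\|\mathcal E_h^\mu\|\le\frac\epsilon2+\frac\gamma T\sum_h\|\mathcal E_h^\mu\|^2.$$
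By Lemma 4.7, condition 3 holds with
$$\beta=\epsilon/2+\gamma\alpha^2+(4\sqrt2+8)\gamma A\alpha\le0.65\epsilon.$$
Since $\gamma\ge(\ln4)^2/\epsilon$, the other two terms in Lemma 4.5 are at most $0.25\epsilon$ and $0.07\epsilon$. The number of steps is at most $TnK=O\big(T(\gamma A/\epsilon)^3\ln|F|\ln(eN)\big)$. ■

**Proof of 4.2.** The covering bound follows from $|S_0|=2^m$.

*Realizability.* Rewards, and the parts of the state other than the ticket, depend on a ticket only through $b_\omega$. This bit is a fresh fair coin both in the door world and in reference world $\omega$. The two worlds therefore have the same optimal action values, so hypothesis $\omega$ is valid and optimal.

*Eluder dimension.* From $S_0$ the horizon covers exactly two visits. In each, $\pi_g$ cashes at door $g$ if that door is open, and rests otherwise. It never gambles. At every state it reaches, except at the open door itself, the door world has the same rewards and transitions as every reference world. So $\mathcal E_h^\mu=0$ unless $h$ is a cash-or-gamble step.

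Consider that step at an open door $g$. Hypothesis $g$ cashes and predicts payment $1$, so its mean residual is $1/(2T)$ if $g\ne\omega$. A hypothesis $f\ne g$ gambles. It predicts $1/2$ before seeing the ticket and $b_f$ afterwards, and closing $g$ does not change its prediction for a later visit. If $f\ne\omega$, its mean residual is $(1/2-B(g,f))/T$. Hypothesis $\omega$ always has mean residual zero. Hence
$$|\mathcal E_h^\mu(g,f)|=\frac{\mu(g\notin C)}{2T}\,\mathbf 1\{f\ne\omega\}.$$
If $|\mathcal E_h^\mu(g_1,f_1)|>u$ and $|\mathcal E_h^\mu(g_2,f_2)|>u$, this formula gives $|\mathcal E_h^\mu(g_1,f_2)|>u$. So there is no eluder sequence of length two.

*Hardness.* Draw $\omega$ and $B$ uniformly. Run the agent, and then run its output policy for $T$ more steps. Call it a *hit* if $\omega$ is ever spelled, as a door or as a second string. No door yields two tickets, so given $\omega$ the tickets are independent and uniform. Until a hit, the run can therefore be coupled with a run in a blank world, where tickets are uniform, cashing always pays $1/2$, and second strings never pay. The blank run is independent of $\omega$ and spells at most $m/2$ strings. So a hit has probability at most $1/2$.

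The gap $V^*(s)-V(\pi,s)$ is the expected sum of the nonnegative terms $V_h^*(s_h)-Q_h^*(s_h,a_h)$ over the final $T$ steps. These steps contain a complete visit, wherever the agent halts. If there is no hit, then $\omega$ stays open, and during that visit the agent either rests or writes a first wrong letter. This lowers the best attainable payment for the visit from $1$ to at most $3/4$. While $\omega$ is open, the optimal value of the steps after the visit does not depend on $C$. So one of the terms is at least $1/(4T)$.

The expected gap is thus at least $1/(8T)$ on average over $(\omega,B)$, and hence for some $(\omega,B)$. ■

**Proof of 4.3.** Let $n$ be the least positive integer with $9\sigma q\ln(e+n)\le\epsilon\sqrt n$. Take $R=\sigma\sqrt n/2$ and $K=\lceil n\ln|F|/q\rceil$. By Lemmas 4.5 and 4.9, the expected gap is at most
$$\frac{5\sigma D}{\sqrt n}+\frac{2\sigma q}{\sqrt n}+\frac{2+3\sigma^2/8}{2\sigma\sqrt n}\le\frac{9\sigma D}{\sqrt n}\le\epsilon.$$
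Since $n=\tilde O(\sigma^2q^2/\epsilon^2)$, the number of steps is at most $TnK=\tilde O(T\sigma^4q^3\ln|F|/\epsilon^4)$. ■

**Proof of 4.4.** A world has a secret $\omega\in\{0,1\}^k$ and tokens $c_1,\dots,c_m\in\{0,1\}^{2k}$. Visits last $3k+1$ steps. The state holds a counter $i$, which starts at $1$ and increases after each visit until it reaches $m$.

In a visit, the agent first spells a $k$-bit string and is paid $1$ if it is $\omega$. It then spells a token. The last state of the visit displays $c_i$. It also displays $\omega$ if the spelled token equals $c_j$ for some $j\ge i$. Let $S_0$ consist of the $m$ states that begin a visit. Optimal values and actions do not depend on the tokens, so the $m$ possible secrets give the class $F$.

With resets, read a token in one episode and spell it in the next. The two starting counters are independent and identically distributed. With probability at least $1/2$ the second is at most the first, and $\omega$ is displayed. Repetition proves the first claim.

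For the second claim, draw the secret and the tokens independently and uniformly. Run the agent and then its policy, for at most $m/4$ steps in all. Couple this with a blank world that displays $c_i$ but never pays or displays $\omega$. In visit $i$ of the blank world, the agent's strings are independent of $\omega,c_i,\dots,c_m$. So it spells the secret or an accepted token in that visit with probability at most $1/m+m/m^2=2/m$. With probability at least $1/2$, neither ever happens. In that case the final $T$ steps contain a complete visit with a wrong letter in its first string, which costs $1/T$. Conclude as in the proof of 4.2. ■

## 5 Discussion

The single-trajectory form of guarantee in [1] extends, in expectation, to every realizable problem whose Bellman eluder dimension is small under all restart distributions, and no model is needed. A covering number appears here for a different reason than in metric-$E^3$. There it counts the places that must be visited. Here its logarithm measures how much the world can remember about the agent's experiments. The door world uses that memory to spoil every repeated test. Under the Rank Assumption the memory does no harm, because no test has to be repeated.

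The upper-bound proofs never use how $s_t$ arises. They also hold when an adversary who sees the whole past chooses the start of every segment from $S_0$. In the lower bounds, $S_0$ is the set of states that begin a visit, although the agent may halt anywhere.

Our assumptions differ from the Local Modeling Assumption of [1], and we do not improve metric-$E^3$ under its own hypotheses. Our high-probability bounds are polynomial in $1/\delta$, whereas that of [1] is logarithmic. We have not shown that the powers of $d$, $A$, $T$ and $1/\epsilon$ are optimal. Like the algorithm of [4], Cross-Check enumerates $F$. It remains open whether the episodic rate $1/\epsilon^2$ is attainable in this generality, and whether a natural optimization oracle can replace the enumeration.
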